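\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rk}{Remark}
\newtheorem{Cc}{Corollary}
\newtheorem{Not}{Notation}
\newtheorem{Asmpt}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An exact evaporation threshold for bed-robust input-to-state stabilisation of the linearised Saint-Venant equations by boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary feedback stabilisation is studied for the Saint-Venant equations linearised at a sub-critical steady-state with positive discharge and steady rain or evaporation $R^*$. The exchanged water carries no momentum. It is proved that input-to-state stability (ISS) in $L^2$ can be achieved on all continuous beds uniformly close to a given bed if and only if
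$R^*>-gC_fu\,(2+F^2)/(1+F^2)$ everywhere. Here $C_f$ is the friction parameter, $u$ the velocity and $F$ the Froude number. In that case one proportional feedback suffices, whatever the length of the channel. If the reverse strict inequality holds at one point, arbitrarily low $C^1$ ripples on the bed defeat all local linear controllers of any prescribed order. For a Baire-generic continuous bed, the best decay rate over all boundary controls is computed explicitly. The threshold cannot be relaxed for proportional feedback even on beds of constant slope, if $R^*$ may oscillate in space.
\end{abstract}

AMS: 35L50, 93D15, 93D25, 76B75

\section{Introduction}

The flow in a rectangular channel of unit width which gains or loses water along its length is modelled by the following system (see Section 4.2 in \cite{BW}):
\begin{equation}\label{eq:SV}
\begin{split}
&\partial_tH+\partial_x(HU)=R,\\
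&\partial_tU+\partial_x\Big(\frac{U^2}{2}+gH\Big)+g\Big(C_f\frac{U^2}{H}-S_b(x)\Big)=-\frac UH R,\qquad x\in[0,l],\ t\ge0.
\end{split}
\end{equation}
Here $H$ is the depth, $U$ the velocity, $S_b$ the slope of the bed and $C_f\ge0$ the friction parameter. We write $f=gC_f$. The source $R=R^*(x)+\delta(x,t)$ has a steady part, positive for rain and negative for evaporation or seepage, and a disturbance $\delta$.

Let $(h(x),u(x))$ be a steady-state. Linearisation gives, for the deviation $V=[v_1,v_2]^\top$ of $(H,U)$ from $(h,u)$,
\begin{equation}\label{eq:lin}
\begin{split}
&\partial_tv_1+\partial_x(uv_1+hv_2)=\delta,\\
&\partial_tv_2+\partial_x(gv_1+uv_2)-\frac{u(fu+R^*)}{h^2}v_1+\frac{2fu+R^*}{h}v_2=-\frac uh\delta .
\end{split}
\end{equation}
The initial condition is $V(\cdot,0)=V_0\in L^2$, and the simplest boundary conditions are the proportional feedback laws
\begin{equation}\label{eq:P}
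v_2(0,t)=\kappa_0v_1(0,t),\qquad v_2(l,t)=\kappa_lv_1(l,t).
\end{equation}

Banda and Weldegiyorgis \cite{BW} derive \eqref{eq:lin} for general $R^*$, prove ISS provided that a suitable weight exists, and compute an example with $R^*=0$. This paper asks how much steady rain or evaporation a channel can bear before boundary feedback fails. The answer is governed by the function
\begin{equation}\label{eq:nu}
\nu=\frac{1+F^2}{2h}\,(R^*+R_c),\qquad\text{where}\quad R_c=gC_f\,u\,\frac{2+F^2}{1+F^2},\quad F=\frac{u}{\sqrt{gh}} .
\end{equation}
All results concern the linear system \eqref{eq:lin} with $0<F<1$.

In Section \ref{sec:pos} it is shown that \eqref{eq:P}, with explicit gains, gives ISS on every $C^1$ bed with $\nu\ge0$. This covers any amount of rain. If $\nu>0$, the estimate is uniform over all continuous beds uniformly close to the given one. Every decay rate below $\min\nu$ is attained, with the same uniformity, by one finite-dimensional controller.

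Section \ref{sec:neg} contains the converse, which is the main contribution. Local linear controllers of bounded order cannot guarantee a rate above $\min\nu$ on all nearby $C^1$ beds, even when they are tuned to each bed. On a generic continuous bed no boundary control at all exceeds this rate. In Section \ref{sec:app} it is deduced that $R^*>-R_c$ is necessary and sufficient for stabilisability on all nearby continuous beds. Smooth examples with constant slope and oscillating $R^*$ show that the sufficient condition for \eqref{eq:P} is sharp at every Froude number.

For $R^*=0$, stabilisation of channels of any length is due to Bastin and Coron \cite{BC17} on horizontal beds and to Hayat and Shang \cite{HS19} for arbitrary friction and slope. Density-velocity systems with conserved mass and a dissipative momentum source are treated in \cite{HS21}, and PI control and ISS in \cite{H22}. These works also cover the nonlinear equations. Supplies and withdrawals of water are admitted in \cite{PWB} if they are small in the $C^1$-norm. Theorem \ref{thm:stab}(a) adapts the weighted energy of \cite{HS19,HS21} to a non-constant discharge, with no smallness assumption on the rain.

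Limits of proportional feedback are known for model systems with constant coefficients; see \cite[Section 5.6]{BC16} and \cite{HWZ}. The system of \cite{BC16} reappears as a limit in Theorem \ref{thm:plane}. Castro and Zuazua \cite{CZ} showed that oscillating coefficients trap waves and destroy observability; see also \cite{FZ}, and \cite{TW} for the role of regularity in the stability of port-Hamiltonian systems. For water waves the mechanism is Bragg reflection \cite{Mei}. We borrow this mechanism. To our knowledge the exact threshold, the exact rate and the obstruction to all local controllers of a given order are new.

\section{Boundary feedback for ISS}\label{sec:pos}

The setting and a symmetric form of \eqref{eq:lin} are given first. The two stabilisation theorems follow.

\begin{Asmpt}
The length $l$, the constant $C_f\ge0$, the source $R^*\in C^0[0,l]$ and a discharge $q>0$ with $q'=R^*$ are fixed. The depth belongs to the open subset
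\[
\cH=\{h\in C^0[0,l]:\ gh^3>q^2\text{ on }[0,l]\}
\]
of $C^0[0,l]$, and $u=q/h$.
\end{Asmpt}

Every $h\in\cH$ is a sub-critical steady-state over the bed
\[
B_h(x)=-h(x)-\frac{u(x)^2}{2g}-\frac1g\int_0^x\frac{u(fu+R^*)}{h}\,dy,\qquad S_b=-B_h' .
\]
The derivative of $h\mapsto B_h$ is multiplication by $F^2-1$ plus a Volterra operator, so it is invertible. This map is therefore a local homeomorphism into $C^0[0,l]$, and uniformly small changes of the bed and of the depth are equivalent. Moreover, $B_h$ is $C^1$ exactly when $h$ is. We use $h$ as the parameter. System \eqref{eq:lin} makes sense in distributions for every $h\in\cH$.

\begin{Not}
The $L^2(0,l)$-norm is $\|\cdot\|$, and $C$ denotes constants that may change from line to line. Put $\cH^1=\cH\cap C^1$, $\nu_{\min}(h)=\min_{[0,l]}\nu$, $c=\sqrt{gh}$, $\sigma=c^2-u^2$ and
\[
\tau(x)=\int_0^x\frac c\sigma,\qquad \psi(x)=\int_0^x\frac u\sigma,\qquad
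\rho(x)=\exp\Big(-\int_0^x\frac{u(3fu+2R^*)}{h\sigma}\Big),\qquad Z=\rho\sqrt{\frac gh}.
\]
Further, $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\Sigma=\diag\{1,-1\}$. Quantities belonging to a reference profile $\hat h$ carry a hat.
\end{Not}

The functions $\nu,\tau',\psi',\rho,Z$ depend continuously on $h$ in the uniform norm. None involves a derivative of $h$.

\begin{Def}[ISS]
The system \eqref{eq:lin}, \eqref{eq:P} is ISS if there are $C,\eta>0$ such that, for all $V_0\in L^2$ and $\delta\in C^0([0,\infty);L^2)$,
\[
\|V(t)\|^2\le Ce^{-\eta t}\|V_0\|^2+C\sup_{0\le t'\le t}\|\delta(t')\|^2,\qquad t\ge0.
\]
\end{Def}

\begin{Prop}
Let $Y=[m,p]^\top$, where $m=\rho(gv_1+uv_2)$ and $p=uv_1+hv_2$. Then \eqref{eq:lin} is equivalent to
\begin{equation}\label{eq:sym}
E\,\partial_tY+J\,\partial_xY+DY=b\,\delta,
\end{equation}
where
\[
E=\tau'\diag\{Z^{-1},Z\}-\psi'J,\qquad D=\diag\{0,2\nu\tau'Z\},\qquad b=[1,-\rho u/h]^\top .
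\]
The matrix $E$ is positive definite and $EY=[v_1,\rho v_2]^\top$.
\end{Prop}

\begin{proof}
With $e=m/\rho$ one has $v_1=(he-up)/\sigma$ and $v_2=(gp-ue)/\sigma$. Since $\tau'/Z=h/(\rho\sigma)$ and $\tau'Z=g\rho/\sigma$, this is the formula for $EY$. Positivity follows from $\tau'>\psi'>0$. The zero-order terms on the left of the second equation of \eqref{eq:lin} equal
\[
-\frac{u(3fu+2R^*)}{h\sigma}\,e+\frac{fu(2c^2+u^2)+R^*(c^2+u^2)}{h^2\sigma}\,p=\frac{\rho'}{\rho}\,e+\frac{2g\nu}{\sigma}\,p .
\]
Multiplying that equation by $\rho$ gives \eqref{eq:sym}.
\end{proof}

The gains will be chosen such that
\begin{equation}\label{eq:gains}
-\frac{g}{u(0)}<\kappa_0<-\frac{u(0)}{h(0)},\qquad \kappa_l\notin\Big[-\frac{g}{u(l)},-\frac{u(l)}{h(l)}\Big].
\end{equation}
Such gains exist because $F<1$, and they remain admissible for nearby $h$. If $v_2=\kappa v_1$, then $(u+h\kappa)m=\rho(g+u\kappa)p$. Under \eqref{eq:gains}, the conditions \eqref{eq:P} thus read
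\[
m(0)=-\theta_0\,p(0),\qquad m(l)=\theta_l\,p(l),\qquad\text{with }\theta_0,\theta_l>0 .
\]
Define
\[
\cE=\int_0^lY^\top EY\,dx,\qquad \cD=\theta_0p(0)^2+\theta_lp(l)^2+2\int_0^l\nu\tau'Zp^2\,dx .
\]
Multiplication of \eqref{eq:sym} by $2Y^\top$ yields
\begin{equation}\label{eq:energy}
\frac{d\cE}{dt}=-2\cD+2\int_0^lY^\top b\,\delta\,dx .
\end{equation}
Hence the operator $Y\mapsto-E^{-1}(JY'+DY)$, on $H^1$ with these boundary conditions, is dissipative for $\cE$ after a shift. Its resolvent equation is a linear two-point boundary value problem, for which uniqueness implies existence. By the Lumer--Phillips theorem it generates a $C_0$-semigroup. We compute with classical solutions and extend the estimates by density.

\begin{Thm}[Stability]\label{thm:stab}
Let $h\in\cH$ and let the gains satisfy \eqref{eq:gains}.
\begin{itemize}
\item[(a)] If $h\in\cH^1$ and $\nu\ge0$, then \eqref{eq:lin}, \eqref{eq:P} is ISS. In the Riemann coordinates $w_{1,2}=v_2\pm v_1\sqrt{g/h}$, an ISS-Lyapunov function is
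\begin{equation}\label{eq:L}
\mathcal L=\int_0^l\frac{\rho h}{2c}\Big[(c+u+\eps e^{-\mu x})w_1^2+(c-u-\eps e^{-\mu x})w_2^2\Big]dx,
\end{equation}
with $\mu$ sufficiently large and then $\eps>0$ sufficiently small.
\item[(b)] If $\nu_{\min}(h)>0$, then the same gains give ISS, with common constants $C,\eta$, for all profiles in a neighbourhood of $h$ in $\cH$.
\end{itemize}
\end{Thm}

\begin{proof}
In both cases $\cD\ge0$. It is enough to find a quadratic functional $\cC$ and $c_0>0$ with
\begin{equation}\label{eq:aux}
|\cC|\le C\cE,\qquad \frac{d\cC}{dt}\le-c_0\cE+C\big(\cD+\|\delta\|^2\big).
\end{equation}
Indeed, for small $\eps$ the function $\mathcal L=\cE+\eps\cC$ is equivalent to $\|V\|^2$. By \eqref{eq:energy} and Young's inequality it satisfies $d\mathcal L/dt\le-\eta\mathcal L+C\|\delta\|^2$, and Gronwall's lemma gives ISS.

(a) We use the standard multiplier $\cC=\int_0^le^{-\mu x}Y^\top EJEY\,dx=2\int_0^le^{-\mu x}\rho v_1v_2\,dx$. By \eqref{eq:sym},
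\[
\frac{d\cC}{dt}=-\big[e^{-\mu x}Y^\top EY\big]_0^l+\int_0^le^{-\mu x}\Big(Y^\top(E'-\mu E-2EJD)Y+2Y^\top EJb\,\delta\Big)dx .
\]
For large $\mu$ the quadratic form under the integral is at most $-Y^\top EY$. The boundary term is at most $Cp(0)^2\le C\cD$. This proves \eqref{eq:aux}. Since $Y^\top EY=\rho(gv_1^2+2uv_1v_2+hv_2^2)$, the function $\cE+\eps\cC$ equals \eqref{eq:L}.

(b) We use the usual cross term for damped waves. Let $\mathcal M(x,t)=\int_0^xv_1\,dy$ and $\cC=-\int_0^l\mathcal M\rho v_2\,dx$. Then
\[
\partial_t\mathcal M=p(0)-p+\int_0^x\delta\,dy,\qquad \rho\,\partial_tv_2=-\partial_xm-2\nu\tau'Zp-\frac{\rho u}{h}\delta .
\]
Integrating by parts and using $\cE=\int_0^l(v_1m+\rho v_2p)\,dx$, we obtain
\[
\frac{d\cC}{dt}=-\cE+\int_0^l\big(2p-p(0)\big)\rho v_2\,dx+\theta_l\mathcal M(l)p(l)+2\int_0^l\nu\tau'Z\mathcal Mp\,dx+O\big(\sqrt{\cE}\,\|\delta\|\big).
\]
Here $\sup|\mathcal M|\le C\sqrt{\cE}$, and $\|p\|^2+p(0)^2+p(l)^2\le C\cD$ because $\nu_{\min}>0$. Thus \eqref{eq:aux} holds with $c_0=1/2$. No coefficient has been differentiated, so all constants are locally uniform in $\cH$.
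\end{proof}

\begin{Cc}\label{cor:rain}
If $h\in\cH^1$ and $R^*\ge-\frac32gC_fu$, then all gains in \eqref{eq:gains} give ISS. This holds in particular whenever $R^*\ge0$.
\end{Cc}

This follows from $(2+F^2)/(1+F^2)>3/2$. To reach a prescribed decay rate, we add a finite-dimensional compensator at the downstream end:
\begin{equation}\label{eq:dyn}
v_2(0,t)=\kappa_0v_1(0,t),\qquad v_2(l,t)=\kappa_lv_1(l,t)+\mathsf C\xi,\qquad \dot\xi=\mathsf A\xi+\mathsf Bv_1(l,t).
\end{equation}

\begin{Thm}[Attainable rates]\label{thm:rate}
Let $\hat h\in\cH$, let the gains satisfy \eqref{eq:gains} for $\hat h$, and let $\beta<\nu_{\min}(\hat h)$. There are real matrices $\mathsf A,\mathsf B,\mathsf C$, a neighbourhood of $\hat h$ and a constant $C$ such that, for every $h$ in this neighbourhood, the solutions of \eqref{eq:lin}, \eqref{eq:dyn} with $\delta=0$ satisfy
\[
\|V(t)\|+|\xi(t)|\le Ce^{-\beta t}\big(\|V_0\|+|\xi(0)|\big).
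\]
\end{Thm}

\begin{proof}
Let $\Omega=\{s\in\mathbb C:\re s\ge-\beta\}$. All constants below are uniform for $h$ near $\hat h$.

\emph{Step 1: large $|s|$.} Suppose that
\[
(sE+D)Y+JY'=G,\qquad v_2(0)=\kappa_0v_1(0),\qquad v_2(l)=\kappa_lv_1(l)+a .
\]
Then $m(l)=\theta_lp(l)+O(|a|)$ and $|v_1(l)|\le C(|p(l)|+|a|)$. We claim that
\begin{equation}\label{eq:apriori}
\|Y\|+|v_1(l)|\le C(\|G\|+|a|)\qquad\text{for $s\in\Omega$ outside a compact set.}
\end{equation}
For $\re s\ge s_0$, with $s_0$ large, this follows on multiplying by $\overline Y^\top$, integrating and taking real parts. Now let $-\beta\le\re s\le s_0$ and $|\im s|\ge1$. A tilde denotes multiplication by $e^{-s\psi}$, whose modulus is bounded above and below. The equation becomes
\begin{equation}\label{eq:line}
\tilde p'+s\tau'Z^{-1}\tilde m=\tilde G_1,\qquad \tilde m'+(s+2\nu)\tau'Z\tilde p=\tilde G_2 .
\end{equation}
Put $I_p=\int\tau'Z|\tilde p|^2$, $I_m=\int\tau'Z^{-1}|\tilde m|^2$ and $\mathcal R=\|G\|\|Y\|+|a||p(l)|$. Integration of $(\tilde m\overline{\tilde p})'$ gives
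\[
sI_p+\bar sI_m+2\int_0^l\nu\tau'Z|\tilde p|^2dx+\theta_0|\tilde p(0)|^2+\theta_l|\tilde p(l)|^2=O(\mathcal R).
\]
The imaginary part shows that $I_p-I_m=O(\mathcal R)$. The real part then gives
\[
\big(\re s+\nu_{\min}(h)\big)(I_p+I_m)+\theta_l|\tilde p(l)|^2\le C\mathcal R .
\]
The first factor has a positive lower bound, so \eqref{eq:apriori} follows.

\emph{Step 2: the controller.} We use the classical approximation of a B\'ezout identity (compare \cite[Chapter 9]{CuZ}). For $h=\hat h$ and $G=0$, solve the differential equation with $V(0)=[1,\kappa_0]^\top$. Set
\[
\Gamma(s)=v_1(l),\qquad \Delta(s)=v_2(l)-\kappa_lv_1(l).
\]
These entire functions are real on the real axis and have no common zero. By \eqref{eq:apriori}, $|\Gamma|\le C|\Delta|$ for large $s\in\Omega$. Hence $\Delta$ has finitely many zeros in $\Omega$.

The variable $\zeta=1/(s+\beta+1)$ maps $\Omega\cup\{\infty\}$ onto the closed disc $\mathbb D=\{|\zeta-\frac12|\le\frac12\}$. Let $\Delta_1(\zeta)$ be the real polynomial with $\Delta_1(0)=1$ whose zeros are the images of those zeros, with multiplicity. The function $\Gamma_1=\zeta\Delta_1\Gamma/\Delta$ is holomorphic near $\mathbb D\setminus\{0\}$ and continuous on $\mathbb D$. It vanishes at $0$, but not at the zeros of $\Delta_1$.

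Hermite interpolation gives a real polynomial $y_1$ such that $(1+y_1\Gamma_1)/\Delta_1$ has no pole in $\mathbb D$. This function is a uniform limit of real polynomials on $\mathbb D$. So there is a real polynomial $y_0$ with
\[
|y_0\Delta_1-y_1\Gamma_1-1|<1\quad\text{on }\mathbb D .
\]
In particular $y_0(0)\ne0$. Take a positive integer $L$ larger than both degrees. Then $\Lambda(s)=\zeta^{-L}y_0(\zeta)/y_0(0)$ is monic of degree $L$, and $K(s)=\zeta y_1(\zeta)/y_0(\zeta)$ is strictly proper with denominator $\Lambda$. The companion realisation has $\det(sI-\mathsf A)=\Lambda$ and $\mathsf C(sI-\mathsf A)^{-1}\mathsf B=K$. The characteristic function of the closed loop for $\hat h$ is
\begin{equation}\label{eq:char}
\det\begin{bmatrix}\Delta&-\mathsf C\\-\mathsf B\Gamma&sI-\mathsf A\end{bmatrix}
=\Lambda(\Delta-K\Gamma)=\frac{\zeta^{-L}}{y_0(0)}\,\frac{\Delta}{\Delta_1}\,(y_0\Delta_1-y_1\Gamma_1),
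\end{equation}
which has no zero in $\Omega$.

\emph{Step 3: uniform decay.} In the closed-loop resolvent equation, with data $G$ and $\xi_1$, one has $a=\mathsf C\xi$ and $(sI-\mathsf A)\xi=\mathsf Bv_1(l)+\xi_1$. For large $|s|$ this gives $|\xi|\le C(|v_1(l)|+|\xi_1|)/|s|$, and \eqref{eq:apriori} then bounds the resolvent. On the remaining compact part of $\Omega$, the fundamental matrix depends continuously on $(s,h)$. The determinant in \eqref{eq:char} therefore stays away from zero for $h$ near $\hat h$, and variation of constants bounds the resolvent there too.

The energy identity gives $\frac d{dt}(\cE+|\xi|^2)\le C(\cE+|\xi|^2)$, since $\theta_lp(l)^2$ absorbs the boundary cross terms. The closed loops thus generate semigroups with a common bound $Ce^{Ct}$. By the Gearhart--Pr\"uss theorem \cite{Pr}, a $C_0$-semigroup on a Hilbert space is $O(e^{-\beta t})$ if the resolvent of its generator exists and is bounded on $\Omega$. Applying this to the orthogonal direct sum of all these semigroups gives one constant for all $h$.
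\end{proof}

\section{Limits of boundary feedback on rippled beds}\label{sec:neg}

It is now shown that the rate $\nu_{\min}$ cannot be improved. Two short patches of ripples act as mirrors, and a wave caught between them is almost invisible from the ends of the channel.

\begin{Def}[Local feedback]
A local feedback of order at most $N$ is a pair of relations
\[
P_j(\partial_t)v_1(j,t)=Q_j(\partial_t)v_2(j,t),\qquad j\in\{0,l\},
\]
where $P_j,Q_j$ are real polynomials of degree at most $N$ and $(P_j,Q_j)\ne(0,0)$. A number $s$ is a closed-loop eigenvalue if \eqref{eq:lin} with $\delta=0$ has a non-zero solution $e^{st}V(x)$ satisfying both relations.
\end{Def}

This class contains \eqref{eq:P} and PI and PID control at either end, with no bound on the gains. It also contains \eqref{eq:dyn} once $\xi$ is eliminated.

\begin{Def}[Admitted rate]
A free solution is a distributional solution $V\in C^0([0,\infty);L^2)$ of \eqref{eq:lin} with $\delta=0$ and no boundary condition. A profile $h$ admits the rate $\beta\in\mathbb R$ if every $V_0\in L^2$ is the initial value of a free solution with $\|V(t)\|=O(e^{-\beta t})$.
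\end{Def}

If any boundary controller achieves exponential ISS, even a nonlinear one that knows the full state, then $h$ admits a positive rate.

Let $h\in\cH^1$ and $s=i\omega+z$, with $\omega\in\mathbb R$. In the equation $(sE+D)Y+JY'=0$ substitute
\begin{equation}\label{eq:X}
m=e^{s\psi}Z^{1/2}\big(e^{-i\omega\tau}X_1+e^{i\omega\tau}X_2\big),\qquad
p=e^{s\psi}Z^{-1/2}\big(e^{-i\omega\tau}X_1-e^{i\omega\tau}X_2\big).
\end{equation}
By \eqref{eq:line}, the vector $X=[X_1,X_2]^\top$ solves
\begin{equation}\label{eq:modes}
X'=\begin{bmatrix}-(z+\nu)\tau'&(\nu\tau'-r)e^{2i\omega\tau}\\-(\nu\tau'+r)e^{-2i\omega\tau}&(z+\nu)\tau'\end{bmatrix}X,
\qquad r=\frac{Z'}{2Z}=\frac{\rho'}{2\rho}-\frac{h'}{4h}.
\end{equation}
Its fundamental matrix is denoted by $T_{h,\omega}(x;z)$. All fundamental matrices equal $I$ at $x=0$.

\begin{Lem}[Averaging]\label{lem:avg}
Let $A_1,A_2$ be measurable matrix functions on $[0,l]$, bounded by $C_0$. The fundamental matrices of $X'=A_jX$ satisfy
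\[
\sup_x|T_1-T_2|\le C(C_0,l)\,\sup_x\Big|\int_0^x(A_1-A_2)\Big| .
\]
\end{Lem}

\begin{proof}
Write $T_1-T_2=\int_0^xA_1(T_1-T_2)+\int_0^x(A_1-A_2)T_2$. Integrate the last term by parts and apply Gronwall's lemma.
\end{proof}

We combine this with the Riemann--Lebesgue lemma in the following form. For a fixed profile $\hat h$ and a continuous function $\phi$, the integral $\int_0^x\phi\,e^{i\omega\hat\tau}$ tends to zero uniformly in $x$ as $|\omega|\to\infty$.

Given $\hat h\in\cH^1$, points $0<x_1<x_2<l$ and $M>0$, let $T^M(x;z)$ be the fundamental matrix of the problem with jumps
\begin{equation}\label{eq:jump}
X'=-(z+\hat\nu)\hat\tau'\Sigma X,\qquad X(x_1+)=e^{MJ}X(x_1-),\qquad X(x_2+)=e^{-MJ}X(x_2-).
\end{equation}

\begin{Lem}[Mirrors]\label{lem:mirror}
For all $M,\eps>0$ there are $h\in\cH^1$ and $\omega>0$ such that $\sup|h-\hat h|<\eps$ and
\[
|T_{h,\omega}(x;z)-T^M(x;z)|<\eps\qquad\text{whenever } |z|\le1/\eps,\quad |x-x_1|\ge\eps,\quad |x-x_2|\ge\eps .
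\]
\end{Lem}

\begin{proof}
Let $k\in C^1$ be the sum of two bumps with disjoint supports. The first is non-negative, has integral $M$ and is supported within $\eps'<\eps$ of $x_1$. The second is non-positive, has integral $-M$ and is supported within $\eps'$ of $x_2$. Consider
\begin{equation}\label{eq:bump}
X'=\big(-(z+\hat\nu)\hat\tau'\Sigma+kJ\big)X .
\end{equation}
With $\mathcal K=\int_0^xk$, the vector $e^{-\mathcal KJ}X$ solves the linear equation with matrix $-(z+\hat\nu)\hat\tau'e^{-\mathcal KJ}\Sigma e^{\mathcal KJ}$. The same substitution with $M\mathbf 1_{(x_1,x_2)}$ in place of $\mathcal K$ removes the jumps in \eqref{eq:jump}. The two resulting matrices are bounded independently of $\eps'$ and differ on a set of measure at most $4\eps'$. By Lemma \ref{lem:avg}, we can fix $\eps'$ so that the fundamental matrix of \eqref{eq:bump} is within $\eps/2$ of $T^M$ for the stated $x$ and $z$.

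With $k$ fixed, let $\omega\to\infty$ and set
\[
h=\hat h\exp\Big(\frac{4k}{\omega\hat\tau'}\sin(2\omega\hat\tau)\Big).
\]
Then $h\in\cH^1$ for large $\omega$, and $h-\hat h$, $\nu-\hat\nu$ and $\tau'-\hat\tau'$ are $O(1/\omega)$. Moreover,
\[
r=\hat r-2k\cos(2\omega\hat\tau)+O(1/\omega).
\]
Since $\tau'$ is a smooth function of $(q,h)$, Taylor's formula gives $\omega(\tau'-\hat\tau')=\phi\sin(2\omega\hat\tau)+O(1/\omega)$, with $\phi$ continuous and independent of $\omega$. Hence $\omega(\tau-\hat\tau)\to0$ uniformly, and $e^{\pm2i\omega\tau}=e^{\pm2i\omega\hat\tau}+o(1)$.

The primitives of both off-diagonal entries in \eqref{eq:modes} therefore converge uniformly to $\mathcal K$. By Lemma \ref{lem:avg}, $T_{h,\omega}$ converges to the fundamental matrix of \eqref{eq:bump}, uniformly for $x\in[0,l]$ and $|z|\le1/\eps$.
\end{proof}

In the next two proofs $e_\pm=[1,\pm1]^\top/\sqrt2$, so that $Je_\pm=\pm e_\pm$. We write $\varphi_0(z),\varphi_1(z),\varphi_2(z)$ for the integrals of $(z+\hat\nu)\hat\tau'$ over $(0,x_1)$, $(x_1,x_2)$ and $(x_2,l)$. These are non-constant affine functions, and $\varphi_1$ vanishes at
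\[
z_0=-\int_{x_1}^{x_2}\hat\nu\hat\tau'\Big/\int_{x_1}^{x_2}\hat\tau' .
\]
Choosing $x_1,x_2$ near a minimum point of $\hat\nu$ brings $z_0$ arbitrarily close to $-\nu_{\min}(\hat h)$.

\begin{Thm}[Controllers of bounded order]\label{thm:order}
Let $\hat h\in\cH$, $N\ge0$ and $\eps>0$. There is $h\in\cH^1$ with $\sup|h-\hat h|<\eps$ for which every local feedback of order at most $N$ has a closed-loop eigenvalue with
\[
\re s>-\nu_{\min}(\hat h)-\eps .
\]
In particular, if $\nu_{\min}(\hat h)<0$, then $\hat h$ is a uniform limit of $C^1$ profiles that no local feedback of order at most $N$ stabilises.
\end{Thm}

\begin{proof}
Since $\nu_{\min}$ is continuous and $\cH^1$ is dense, we may assume $\hat h\in\cH^1$. Choose $x_1,x_2$ with $z_0>-\nu_{\min}(\hat h)-\eps$. Let $h_n,\omega_n$ be given by Lemma \ref{lem:mirror} with $M=n$ and accuracy $1/n$. Suppose that, for every large $n$, some local feedback of order at most $N$ leaves $h_n$ with no eigenvalue in the stated half-plane.

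Put $s=i\omega_n+z$. By \eqref{eq:X}, the vectors $V(0)$ and $e^{-s\psi(l)}V(l)$ are obtained from $X(0)$ and $X(l)$ by invertible matrices independent of $z$. The two boundary conditions thus take the form
\[
\det\big[X(0),\mathbf a_n(z)\big]=0,\qquad \mathbf b_n(z)^\top X(l)=0,
\]
where $\mathbf a_n,\mathbf b_n$ are non-zero $\mathbb C^2$-valued polynomials of degree at most $N$. Every zero of
\[
\chi_n(z)=\mathbf b_n(z)^\top T_{h_n,\omega_n}(l;z)\,\mathbf a_n(z)
\]
gives an eigenvalue $i\omega_n+z$. This includes a point where $\mathbf a_n(z)=0$, since only one boundary condition then remains.

Normalise the coefficient vectors of $\mathbf a_n$ and $\mathbf b_n$ to length one. Along a subsequence, they converge to non-zero polynomials $\mathbf a$ and $\mathbf b$. Now
\[
T^n(l;z)=e^{-\varphi_2\Sigma}e^{-nJ}e^{-\varphi_1\Sigma}e^{nJ}e^{-\varphi_0\Sigma},\qquad e^{-n}e^{\pm nJ}\to e_\pm e_\pm^\top .
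\]
Since $e_-^\top e^{-\varphi_1\Sigma}e_+=-\sinh\varphi_1$, we obtain, locally uniformly in $z$,
\[
e^{-2n}\chi_n\longrightarrow-\big(\mathbf b^\top e^{-\varphi_2\Sigma}e_-\big)\,\sinh\varphi_1\,\big(e_+^\top e^{-\varphi_0\Sigma}\mathbf a\big).
\]
Neither outer factor vanishes identically, because $e^{2\varphi_0}$ and $e^{2\varphi_2}$ are not rational functions. The limit is therefore a non-zero entire function that vanishes at $z_0$. By Hurwitz's theorem, $\chi_n$ has zeros converging to $z_0$ along the subsequence. This is a contradiction.
\end{proof}

On a fixed $C^1$ bed the system is null controllable from its two ends \cite{Ru}, so some restriction on the controller is needed in Theorem \ref{thm:order}. On a typical continuous bed none is needed.

\begin{Thm}[Arbitrary controls]\label{thm:generic}
There is a dense $G_\delta$ set $\mathcal G\subset\cH$ with the following property. For each $h\in\mathcal G$ there is a dense $G_\delta$ set of $V_0\in L^2$ such that every free solution starting from $V_0$ satisfies
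\[
\limsup_{t\to\infty}\frac1t\log\|V(t)\|\ge-\nu_{\min}(h).
\]
\end{Thm}

\begin{proof}
Let $\mathcal G_n$ be the set of $h\in\cH$ for which there exist $s\in\mathbb C$ and $\Phi\in H_0^1((0,l);\mathbb C^2)$ with
\begin{equation}\label{eq:quasi}
\re s>-\nu_{\min}(h)-\frac1n,\qquad \|\Phi\|>n,\qquad \|(sE+D)\Phi-J\Phi'\|<1 .
\end{equation}
This set is open, because $E$, $D$ and $\nu_{\min}$ depend continuously on $h$.

To prove density, fix $\hat h\in\cH^1$ and choose $x_1,x_2$ with $z_0>-\nu_{\min}(\hat h)-1/(2n)$. Fix $\chi\in C_c^1(0,l)$ equal to one on a neighbourhood of $[x_1,x_2]$. Let
\[
X^0(x)=\exp\Big(-\Sigma\int_{x_1}^x(z_0+\hat\nu)\hat\tau'\Big)e_+ .
\]
Since $X^0(x_1)=X^0(x_2)=e_+$, the function $T^M(x;z_0)X^0(0)$ equals $e^MX^0$ on $(x_1,x_2)$ and $X^0$ elsewhere.

Take $h,\omega$ from Lemma \ref{lem:mirror} with $\eps$ small, and put $s=i\omega+z_0$. Let $Y$ correspond by \eqref{eq:X} to $X=T_{h,\omega}(\cdot\,;z_0)X^0(0)$. Then $|Y|$ and $|X|$ are comparable, with constants independent of $M$, $\omega$ and small $\eps$.

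The matrix $\Sigma$ anticommutes with $J$ and commutes with diagonal matrices. Hence $\Phi_0=e^{-2s\psi}\Sigma Y$ solves $(sE+D)\Phi_0-J\Phi_0'=0$. For $\Phi=\chi\Phi_0$ and large $M$ we get
\[
\|\Phi\|\ge C^{-1}e^M,\qquad \|(sE+D)\Phi-J\Phi'\|=\|\chi'\Phi_0\|\le C,
\]
with $C$ independent of $M$. After rescaling $\Phi$, \eqref{eq:quasi} holds if $M$ is large and $\eps$ is small. So $\mathcal G_n$ is dense, and $\mathcal G=\bigcap_n\mathcal G_n$ is a dense $G_\delta$ by Baire's theorem.

Now fix $h\in\mathcal G$ and $s_n,\Phi_n$ as in \eqref{eq:quasi}. Put $G_n=(s_nE+D)\Phi_n-J\Phi_n'$. The functionals $\ell_n(Y)=\int_0^l\Phi_n^\top EY\,dx$ have unbounded norms. By the Banach--Steinhaus theorem, $\sup_n|\ell_n(Y_0)|=\infty$ for a dense $G_\delta$ set of initial values. Every free solution satisfies
\[
\frac{d}{dt}\ell_n(Y)=s_n\ell_n(Y)-\int_0^lG_n^\top Y\,dx,
\]
with no boundary term, because $\Phi_n\in H^1_0$.

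Suppose that $\|Y(t)\|\le Ce^{-\beta t}$ with $\beta>\nu_{\min}(h)$. For large $n$ we have $\re s_n+\beta\ge(\beta-\nu_{\min}(h))/2$, and therefore
\[
|\ell_n(Y_0)|=\Big|\int_0^\infty e^{-s_nt}\int_0^lG_n^\top Y\,dx\,dt\Big|\le\frac{2C}{\beta-\nu_{\min}(h)} .
\]
This is impossible for the initial values just selected.
\end{proof}

\section{Applications and results}\label{sec:app}

The preceding theorems are first combined into exact statements. Channels of constant slope, the setting of \cite{BW}, are considered afterwards.

\subsection{The threshold and the best decay rate}

\begin{Cc}\label{cor:main}
For $h\in\mathcal G$, the supremum of the admitted rates equals
\[
\nu_{\min}(h)=\min_{[0,l]}\frac{gC_fu(2+F^2)+R^*(1+F^2)}{2h}.
\]
Furthermore, for every $h\in\cH$ the following are equivalent:
\begin{itemize}
\item[(i)] $R^*>-R_c$ on $[0,l]$;
\item[(ii)] one feedback \eqref{eq:P} gives ISS, with common constants, for all profiles in a neighbourhood of $h$;
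\item[(iii)] every profile in a neighbourhood of $h$ admits some positive rate.
\end{itemize}
\end{Cc}

\begin{proof}
The first statement follows from Theorems \ref{thm:rate} and \ref{thm:generic}. Theorem \ref{thm:stab}(b) shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails at a point. By Theorem \ref{thm:generic}, it suffices to find, in every neighbourhood of $h$, a non-empty open set on which $\nu_{\min}\le0$. If $C_f=0$, the sign of $\nu$ is that of $R^*$, so $\nu_{\min}\le0$ on all of $\cH$. If $C_f>0$, then $F^2=u^3/(gq)$ gives, at fixed $q$,
\[
\frac{\partial\log R_c}{\partial\log u}=1-\frac{3F^2}{(1+F^2)(2+F^2)}>0 .
\]
Raising the depth thus lowers $R_c$. So $\nu_{\min}<0$ near $h+\eps$, for every $\eps>0$.
\end{proof}

\begin{Rk}
The threshold reflects the assumption in \eqref{eq:SV} that the exchanged water carries no momentum. If the term $-UR/H$ is multiplied by a constant, then $R^*$ is multiplied by that constant in $\nu$, $\rho$ and $B_h$, as is the second entry of $b$. The proofs of Theorems \ref{thm:stab}--\ref{thm:generic} are unchanged. When water leaves at the mean velocity of the stream, the constant is zero and $\nu\ge0$ always holds.
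\end{Rk}

\subsection{Channels with a constant slope}

Here the bed is a plane, and the oscillation is placed in the source. The data $l$, $q$ and $R^*$ are now part of the construction.

\begin{Thm}\label{thm:plane}
Let $C_f\ge0$, $F_0\in(0,1)$ and $\eps>0$. There are a length $l$, a constant slope $S_b$, a smooth source $R^*$ and a smooth sub-critical steady-state with
\[
|F-F_0|\le\eps,\qquad |R^*+R_c|\le\eps u\qquad\text{on }[0,l],
\]
such that \eqref{eq:lin}, \eqref{eq:P} has an eigenvalue with positive real part for every $(\kappa_0,\kappa_l)\in\mathbb R^2$.
\end{Thm}

\begin{proof}
With $\Pi=q^2/h+gh^2/2$, the steady momentum equation is
\begin{equation}\label{eq:steady}
\Pi'=ghS_b-fu^2,\qquad\text{that is,}\qquad \sigma h'=ghS_b-fu^2-2uR^* .
\end{equation}
Put $\lambda=\frac23f(2+F_0^2)/(1+F_0^2)$ and $S_b=fF_0^2-\lambda(1+2F_0^2)$. Then
\[
\hat h=1-\lambda x,\qquad \hat u=F_0\sqrt{g\hat h},\qquad \hat R^*=\hat q'=-\tfrac32\lambda\hat u
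\]
solves \eqref{eq:steady} and has $\hat\nu\equiv0$. Let
\[
k=\frac{\eps\hat u\hat\tau'}{8\hat h}=\frac{\eps F_0}{8(1-F_0^2)\hat h}.
\]
The integral of $1/\hat h$ over $\{x\ge0:\hat h>0\}$ diverges. We can thus fix $l$ with $\hat h(l)>0$ and $\int_0^lk\ge2\pi$.

For $\omega=2\pi n/\hat\tau(l)$, with $n\to\infty$, set
\[
q=\hat q+\frac{\eps\hat u}{4\omega\hat\tau'}\sin(2\omega\hat\tau),\qquad R^*=q'=\hat R^*+\frac\eps2\hat u\cos(2\omega\hat\tau)+O(1/\omega).
\]
In the sub-critical region $\partial_h\Pi=\sigma>0$, so $h$ is a smooth function of $(q,\Pi)$. Equation \eqref{eq:steady} then reads $\Pi'=\mathcal F(q,\Pi)$ with $\mathcal F$ smooth. Solve it with $\Pi(0)=\hat\Pi(0)$. By Gronwall's lemma, the solution exists on $[0,l]$ for large $\omega$, and $\Pi-\hat\Pi=O(1/\omega)$. In particular the two inequalities of the theorem hold for large $\omega$.

The function $y=\omega(\Pi-\hat\Pi)$ satisfies
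\[
y'=\mathcal F_\Pi(\hat q,\hat\Pi)\,y+\mathcal F_q(\hat q,\hat\Pi)\,\omega(q-\hat q)+O(1/\omega),\qquad y(0)=0 .
\]
So $y\to0$ uniformly, by the Riemann--Lebesgue lemma. As $\tau'$ is a smooth function of $(q,\Pi)$, it follows as in Lemma \ref{lem:mirror} that $\omega(\tau-\hat\tau)\to0$ uniformly. From \eqref{eq:nu}, \eqref{eq:steady} and the definitions of $\rho$ and $r$,
\[
\nu\tau'=2(1+F_0^2)k\cos(2\omega\hat\tau)+o(1),\qquad r=\hat r-2F_0k\cos(2\omega\hat\tau)+o(1).
\]
By Lemma \ref{lem:avg}, the fundamental matrix of \eqref{eq:modes} converges, locally uniformly in $z$, to the fundamental matrix $T(x;z)$ of
\begin{equation}\label{eq:rot}
X_1'=-z\hat\tau'X_1+(1+F_0+F_0^2)kX_2,\qquad X_2'=z\hat\tau'X_2-(1-F_0+F_0^2)kX_1 .
\end{equation}

Suppose that, for every large $n$, some real gains leave no eigenvalue with $\re s>0$. By \eqref{eq:X}, the function $\chi_n$ from the proof of Theorem \ref{thm:order} can be taken as
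\[
\chi_n(z)=\mathbf b_n^\top e^{-i\omega\tau(l)\Sigma}\,T_{h,\omega}(l;z)\,\mathbf a_n,
\]
with constant real unit vectors $\mathbf a_n,\mathbf b_n$. The choice of $\omega$ gives $e^{i\omega\tau(l)}\to1$. A subsequence of $\chi_n$ therefore converges locally uniformly to $\chi_\infty(z)=\mathbf b^\top T(l;z)\mathbf a$, with real unit vectors $\mathbf a,\mathbf b$.

For real $z$, rescale $X_1$ by a positive constant so that both coupling coefficients in \eqref{eq:rot} have modulus $k_1=k\sqrt{1+F_0^2+F_0^4}\ge k$. Write the rescaled solution issuing from $\mathbf a$ as a positive multiple of $[\sin\vartheta,\cos\vartheta]^\top$. Then
\[
\vartheta'=k_1-z\hat\tau'\sin2\vartheta .
\]
At $z=0$ we have $\vartheta(l)-\vartheta(0)\ge2\pi$. If $z\hat\tau'>k_1$ on $[0,l]$, then $\vartheta$ cannot cross $\pi/4+\pi\mathbb Z$ upwards, so $\vartheta(l)-\vartheta(0)<\pi$.

By continuity, the line spanned by $T(l;z)\mathbf a$ takes every direction as $z$ ranges over $(0,\infty)$. Hence $\chi_\infty$ has a positive zero and does not vanish identically. Hurwitz's theorem gives a contradiction.
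\end{proof}

\begin{Rk}
The bed in this construction is horizontal if $C_f=0$ and rises downstream if $C_f>0$. In the latter case, letting $F_0\to1$ and $\eps\to0$ shows that the constant $3/2$ in Corollary \ref{cor:rain} cannot be increased, even for beds of constant slope.
\end{Rk}

\section{Conclusion}

The linearised Saint-Venant equations with a steady source of water have been analysed at sub-critical steady-states with positive discharge. On a $C^1$ bed, rain never obstructs proportional boundary feedback. Stabilisation on all nearby continuous beds is possible exactly when evaporation stays strictly below $R_c$. On a generic continuous bed the best decay rate is $\min\nu$, and finite-dimensional local controllers approach it.

The threshold is not claimed to be necessary for an individual smooth bed, and the nonlinear equations have not been treated. The obstructions use oscillations of short wavelength, so they are statements about the Saint-Venant model, which neglects dispersion. It remains open how fast the order of a stabilising controller must grow with the steepness of the ripples, and whether Theorem \ref{thm:order} extends to controllers that exchange measurements between the two ends.

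\end{document}
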